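# Deciding the Existence of Uniform Interpolants in Introspective Logics of Distributed and Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting atoms in an epistemic formula requires a uniform interpolant, and with common knowledge one need not exist. We prove that its existence is decidable in $\mathsf{K45}_n\mathbf{DC}$, $\mathsf{KD45}_n\mathbf{DC}$ and $\mathsf{S5}_n\mathbf{DC}$, for every finite number $n$ of agents. These logics have distributed knowledge for all groups and common knowledge for the whole set of agents, nested without restriction. The algorithm returns an interpolant whenever there is one. It rests on a general theorem about the three logics: if a formula of the epistemic $\mu$-calculus is expressible on finite models with distributed and common knowledge, then it is so expressible within a computable modal depth. It follows that expressibility is decidable, both on finite models and on all models. We claim no elementary complexity bound.

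## 1 Introduction

A *uniform interpolant* of a formula $\phi$ for a set $P$ of atoms is a $P$-free formula with the same $P$-free consequences as $\phi$. It is what a knowledge base becomes when $P$ is forgotten. When a logic does not always provide one, the basic problem is to recognize the formulas that have one and to compute it. We solve this problem for introspective agents with both distributed and common knowledge.

The semantic study of uniform interpolation uses bisimulation quantifiers [GZ95, Vis96], which also give the property for the $\mu$-calculus [DH00]. Fang, Liu and van Ditmarsch [FLvD19] proved it for the six standard multi-agent logics and studied common knowledge applied to propositional formulas. Some restriction is necessary, as Studer showed that common knowledge logic lacks even the Beth property [Stu09].

Distributed knowledge calls for collective bisimulations [Roe07]. Uniform interpolation holds for its non-introspective logics [WF26, Su26], and Craig interpolation holds for the introspective ones [MLS26]. None of these results allows unrestricted common knowledge.

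The existence problem has been studied in other settings. It is decidable for $\mathcal{ALC}$ ontologies [LW11], and undecidable for the guarded fragment [JLM+17] and for hybrid logic [JKW26]. Related definability problems are decidable: modal definability of $\mu$-formulas [Ott99], definability with next-step and reachability operators on finite trees [BW06], local testability of finite trees [PS11], and boundedness and definability in guarded logics [BOW14, BCCV15, BBV19].

Our starting point is the work of Wang and Fang [WF26]. They seek interpolants for the introspective logics of distributed knowledge by increasing the modal depth, and they admit only propositional common knowledge. We keep the idea of searching at a larger depth and lift that restriction. We do not use their theorems for the introspective logics, because with three agents an interpolant can fail to exist at every depth (Example 3.3).

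There are two obstacles. Common knowledge destroys compactness, so an interpolant need not be a finite approximant of a fixed point. Moreover, the worlds that one agent considers possible carry a whole model for the remaining agents, on which the first agent's knowledge is a universal modality. A formula of small depth therefore sees arbitrarily long paths.

We assume that a definition of unknown depth exists and compress it. An induction on the number of agents yields a small *implicit* definition, which an effective Beth argument makes explicit. For belief we combine this with a stratification by reachability, adapted from Bojańczyk and Walukiewicz [BW06]. For each of $\mathsf{K45}_n\mathbf{DC}$, $\mathsf{KD45}_n\mathbf{DC}$ and $\mathsf{S5}_n\mathbf{DC}$, our contributions are as follows.

- We identify uniform interpolants with definitions, on finite models, of a computable $\mu$-formula (Proposition 3.2).
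- We give a computable bound on the depth needed to define a $\mu$-formula on finite models, if it is definable at all (Theorem 3.5).
- We decide whether a uniform interpolant exists, whether a result of forgetting exists, and whether a $\mu$-formula is expressible (Theorem 3.6).

Section 2 fixes notation, and Section 3 reduces the decision problems to the depth bound. Section 4 carries out the induction on agents. Section 5 proves the bound for $\mathsf{S5}_n\mathbf{DC}$, and Section 6 for the other two logics. Section 7 concludes. Routine proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal A=\{1,\dots,n\}$ be the agents. Let $\mathcal G$ be a family of nonempty subsets of $\mathcal A$, called *groups*, that contains the singletons and is closed under nonempty subsets. The language $\mathcal L$ is
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf D_B\phi\mid\mathbf C\phi\qquad(B\in\mathcal G).$$
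We write $\mathbf K_i$ for $\mathbf D_{\{i\}}$. *Depth* counts nested modalities, including $\mathbf C$. A *$\mu$-formula* may also use least and greatest fixed points.

If $\mathcal G$ contains all nonempty sets, then $\mathcal L$ is the language $\mathcal L^{\mathbf D}_{\mathbf C}$ of [WF26]. If it contains only singletons, then $\mathcal L$ is the usual language of common knowledge. Our results hold for every $\mathcal G$.

**Definition 2.1.** A *model* consists of a set $S$ of worlds, a valuation, and, for each $B\in\mathcal G$, an equivalence relation $\sim_B$ and a set $e_B\subseteq S$. Both $\sim_B$ and $e_B$ shrink as $B$ grows. Put
$$R_B(w)=\{u\in e_B: u\sim_B w\}.$$
At $w$, the operator $\mathbf D_B$ ranges over $R_B(w)$, and $\mathbf C$ ranges over the worlds reachable in one or more steps of the relations $R_i$. Every model is a $\mathsf{K45}$-model. It is a $\mathsf{KD45}$-model if all $R_i$ are serial, and an $\mathsf{S5}$-model if all $e_B$ equal $S$.

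The relations $R_B$ are transitive and Euclidean, and they shrink as $B$ grows. Every such family comes from a model: let $e_B$ be the set of $R_B$-reflexive worlds, and let $u\sim_Bw$ mean that $u=w$ or $R_B(u)=R_B(w)\neq\varnothing$. *Bisimulations* respect all $R_B$. When finitely many atoms matter, we regard the valuation of a world as a *letter* from a finite alphabet $\Sigma$.

**Definition 2.2.** An *$i$-cluster* is a nonempty set $R_i(w)$, tagged with $i$. A world is *inner* if it lies in a cluster, and a *source* otherwise. A cluster $c$ *leads to* $c'$ if $c'=R_j(u)$ for some $u\in c$. *Reaching* is the reflexive transitive closure of this relation. A cluster is *final* if it leads to no other cluster. A model is *strongly connected* if all its clusters reach one another.

Clusters that meet lead to each other.

The *$0$-view* of $w$ is its letter. Its *$(k+1)$-view* consists of its letter and, for each $B$, the set of $k$-views in $R_B(w)$. Each $k$-view is defined by a $\mathbf C$-free formula of depth $k$. The *$k$-profile* of a model is the set of $k$-views of its inner worlds.

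**Definition 2.3.** Let $\mathcal E$ be $\mathcal G$ or $\mathcal G\cup\{\varnothing\}$, where $R_\varnothing$ and $\sim_\varnothing$ denote the universal relation. A *tree* is rooted, has letters on its nodes, and has labels from $\mathcal E$ on its edges. It is a model in which $x\sim_By$ iff all labels between $x$ and $y$ contain $B$. For $\mathsf{S5}$, every node is in $e_B$. Otherwise, $x\in e_B$ iff $x$ has an incoming edge whose label contains $B$.

The *unravelling* $M^*(w)$ is the tree of paths $w=w_0,B_1,w_1,\dots,B_l,w_l$ with $w_j\in R_{B_j}(w_{j-1})$. Each path carries the letter of its last world.

**Lemma 2.4.**
1. For $\mathcal E=\mathcal G$, the last-world map is a bisimulation from $M^*(w)$ to $M$, and $R_B=\bigcap_{i\in B}R_i$ holds in $M^*(w)$.
2. In each of the three logics, every satisfiable $\mathcal L$-formula has a finite model.

Thus our models, which are the usual pseudo-models, give the same consequence relation as the Kripke models of [FHMV95, WF26]. "Finite model" always refers to Definition 2.1.

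We use three constructions.

- **Gluing** two models at $w$ and $v$ along $B$ takes their disjoint union and merges the $\sim_{B'}$-classes of $w$ and $v$ for all $B'\subseteq B$. To glue along $i$-clusters is to take $B=\{i\}$. Given $k$, two $i$-clusters *match* if they have the same set of $(k-1)$-views. Merging the classes of matching clusters changes no $l$-view for $l\le k$, by induction on $l$.
- A **chain** $W_0,\dots,W_l$ of copies of a model with distinct clusters $d,d'$ glues consecutive copies along $d',d,d',\dots$ in turn. It is bisimilar to the original, and one step moves by at most one copy.
- A set $J\subseteq\mathcal A$ *separates at* $w$ if $R_B(w)=\varnothing$ whenever $B$ meets both $J$ and its complement. A **$J$-twin** of $w$ is a new world with the same letter. For $B$ disjoint from $J$, it lies in the $\sim_B$-class of $w$, and it lies in $e_B$ iff $w$ does. For all other $B$, it is alone in its class and outside $e_B$.

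The *$r$-theory* of a pointed model is its monadic second-order (MSO) theory up to quantifier rank $r$. The number of $r$-theories has a computable bound. A function on finite pointed models *has rank $r$* if it is determined by the $r$-theory. Every $\mu$-formula has a computable rank. We use the composition theorem for disjoint unions and generalized sums [She75, BCL08] in the following form.

**Fact 2.5.**
1. If a structure is defined by fixed quantifier-free formulas on the disjoint union of two pointed structures, then its $r$-theory is determined by theirs. This applies to gluing. For first-order defining formulas, theories of a computably larger rank suffice.
2. Suppose structures from a fixed finite list are attached to the worlds of a structure $N$ as prescribed by labels, and the relations of the result are given by fixed first-order formulas. Then the $r$-theory of the result is determined by the $r'$-theory of the labelled $N$. Here $r'$ is computable from $r$, the signature and these formulas, and is independent of the attached structures.

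**Convention.** A number is *bounded* if it has an upper bound computable from $\mathcal G$, the alphabet, and the ranks and cardinalities named in the hypotheses. The letter $k$ denotes a depth that is **not** assumed to be bounded. A function is *definable* if it has finitely many values and each is defined by a formula.

## 3 Uniform Interpolation and Definability

Let $\mathsf L$ be $\mathsf{K45}_n\mathbf{DC}$, $\mathsf{KD45}_n\mathbf{DC}$ or $\mathsf{S5}_n\mathbf{DC}$, that is, $\mathcal L$ over the corresponding models.

### 3.1 Forgetting and finite models

**Definition 3.1.** Let $\phi\in\mathcal L$, let $P$ be a finite set of atoms, and let $Q$ be the set of the other atoms of $\phi$. A formula $\psi\in\mathcal L$ over $Q$ is

- a *uniform interpolant* if $\phi\models_{\mathsf L}\chi\Leftrightarrow\psi\models_{\mathsf L}\chi$ for every $P$-free $\chi\in\mathcal L$;
- a *result of forgetting $P$* if it holds in exactly those pointed $\mathsf L$-models that are bisimilar, ignoring $P$, to an $\mathsf L$-model of $\phi$.

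**Proposition 3.2.** One can compute a $\mu$-formula $\Theta_\phi$ over $Q$ with the following properties. A formula $\psi\in\mathcal L$ over $Q$ is a result of forgetting iff it is equivalent to $\Theta_\phi$ on all $\mathsf L$-models. It is a uniform interpolant iff it is equivalent to $\Theta_\phi$ on finite $\mathsf L$-models.

**Example 3.3.** Let $n\ge3$, let all groups be available, and put
$$\phi=\mathbf D_{12}\,p\wedge\mathbf K_1(p\to q\wedge\mathbf D_{12}\,p\wedge\mathbf D_{13}\,p).$$
In all three logics, $\phi$ entails each $\mathbf D_{12}(\mathbf D_{13}\mathbf D_{12})^jq$. Take an $\mathsf{S5}$ Kripke model with $R_1$ universal, consisting of two paths $a_0,\dots,a_l$ and $b_0,\dots,b_l$ whose edges alternate between $R_2$ and $R_3$. Let $p$ hold exactly on the first path, and let $q$ fail only at $b_l$.

Then $a_0$ satisfies $\phi$, and $b_0$ refutes one of the consequences above. By induction, $a_j$ and $b_j$ agree on $p$-free formulas of depth below $l-j$. Hence $\phi$ has no uniform interpolant, with or without $\mathbf C$. In particular, the uniform interpolation theorems in Sections 5 and 6.2 of [WF26] do not hold for $n\ge3$.

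**Example 3.4.** In $\mathsf{S5}_2\mathbf{DC}$, forgetting $p_0,\dots,p_l$ in
$$p_0\wedge\mathbf C(p_l\to q)\wedge\bigwedge_{j<l}\mathbf C(p_j\to\mathbf K_1\mathbf K_2\,p_{j+1})$$
gives $(\mathbf K_1\mathbf K_2)^lq$, as one sees by interpreting $p_j$ as $(\mathbf K_1\mathbf K_2)^{l-j}q$. These results are pairwise inequivalent. So the depth of interpolants cannot be bounded in terms of the input's depth alone.

### 3.2 The main theorems

**Theorem 3.5 (Depth bound).** From $\mathcal G$ and a $\mu$-formula $\Theta$, one can compute a number $m$ with the following property. If $\Theta$ is equivalent on finite $\mathsf L$-models to an $\mathcal L$-formula, then it is equivalent on them to one of depth at most $m$.

Sections 4–6 prove this theorem.

**Theorem 3.6.** For each of the three logics, the following problems are decidable, with $n$ and $\mathcal G$ part of the input. A witnessing formula can be computed whenever there is one.

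1. Does $\phi\in\mathcal L$ have a uniform interpolant for $P$?
2. Does $\phi\in\mathcal L$ have a result of forgetting $P$?
3. Is a given $\mu$-formula equivalent to an $\mathcal L$-formula on finite $\mathsf L$-models? Is it so on all $\mathsf L$-models?

*Proof.* By Proposition 3.2, it suffices to treat (3). Satisfiability and finite satisfiability of guarded fixpoint logic are decidable [GW99, BB12]. By the translation in Appendix A, so is equivalence of $\mu$-formulas, on all or on finite $\mathsf L$-models.

A definition of $\Theta$ needs only the atoms of $\Theta$, since the others can be replaced by $\bot$. List the finitely many normal forms of depth at most $m$ over these atoms, and test each against $\Theta$. On finite models, this search is complete by Theorem 3.5. A definition on all models agrees on finite models with a listed formula, and is then equivalent to it by Lemma 2.4(2). ∎

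## 4 Tree Typings and Local Specifications

Sections 4 and 5 treat two cases together: all models, and $\mathsf{S5}$-models. In the second case, every model mentioned is an $\mathsf{S5}$-model.

### 4.1 Typings and their solutions

Write $\equiv_k$ for equivalence of pointed models in the following $k$-round bisimulation game. Moves follow the relations $\sim_B$, including $\sim_\varnothing$. Worlds are compared on their letters, on membership in the sets $e_B$, and on being the distinguished point.

The *strong $k$-view* of a world is its class in the same game without $\varnothing$-moves. It determines the $k$-view. The $\equiv_k$-class of a tree is determined by the strong $k$-view of its root together with the set of all its strong $k$-views. *Distance* is the least number of steps along the relations $\sim_i$, and may be infinite.

**Lemma 4.1.**
1. Every pointed model is $\equiv_k$-equivalent to a finite one.
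2. Glue pointed models to the worlds of a pointed model $E$. Label each world of $E$ by the set of pairs consisting of $B$ and the $\equiv_k$-class of a model glued there along $B$. The $\equiv_k$-class of the result depends only on that of the labelled $E$.

**Definition 4.2.** A *typing* is a map $t$ from countable trees onto a finite set $T$ such that:

- **(T1)** for some $k$, the value depends only on the $\equiv_k$-class;
- **(T2)** replacing any family of disjoint subtrees by trees with the same values preserves the value.

By (T1), duplicating subtrees under the same parent and edge label does not affect the value.

Let $M$ be finite and let $\lambda:M\to T$. Cut each branch of $M^*(w)$ at its first edge, if any, whose label omits the agent $i$. If that edge leads to a copy of $u$, replace the subtree below it by a tree of value $\lambda(u)$. Let $F_i(\lambda)(w)$ be the value of the result.

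For $\Gamma\subseteq T$, a *$\Gamma$-solution* is a map $\lambda:M\to\Gamma$ with $F_i(\lambda)=\lambda$ for all $i$. By (T2), the map $w\mapsto t(M^*(w))$ is a $T$-solution.

Given a $\Gamma$-solution $\lambda$ and trees $W_\gamma$ of value $\gamma$, put $U_0(w)=W_{\lambda(w)}$. Obtain $U_{j+1}(w)$ by cutting $M^*(w)$ for the agent $1+(j\bmod n)$ and inserting the trees $U_j(u)$.

**Lemma 4.3.** We have $t(U_j(w))=\lambda(w)$. For every node $x$ of $M^*(w)$ and every radius, the ball of that radius around $x$ is the same in $U_j(w)$ and $M^*(w)$ for all large $j$.

*Proof.* The first claim follows from (T2) by induction on $j$.

The tree $U_j(w)$ arises from $M^*(w)$ by replacing subtrees. The path to each replaced subtree consists of $j$ nonempty blocks, whose last edges omit the agents in cyclic order. If $x$ has tree depth $l<j$, the path from $x$ to a replaced subtree contains at least $j-l$ blocks. One $\sim_i$-step covers an interval of this path whose labels all contain $i$. Such an interval meets at most $n+1$ blocks. The distance is therefore at least $(j-l)/(n+1)$. ∎

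The next lemma is an effective Beth theorem. Its proof uses the familiar elimination of pairs of types; compare [BCV16].

**Lemma 4.4.** Let $\sigma$ be a formula with modalities $\mathbf D_B$ ($B\in\mathcal E$), over the letters and some additional label atoms. Suppose that each finite model has at most one labelling that makes $\sigma$ true everywhere. Then there are label-free formulas with these modalities that define this labelling whenever it exists. Their depth has a bound computable from $\sigma$ and $\Sigma$.

*Proof.* Let $\Phi$ consist of the atoms and the subformulas of $\sigma$. For $h,g\subseteq\Phi$, write $h\to_Bg$ if

- $h$ and $g$ contain the same formulas $\mathbf D_{B'}\chi$ with $B'\subseteq B$, and
- $\chi\in g$ for each such formula in $h$.

These relations are transitive and Euclidean, and they shrink as $B$ grows. They hold between the $\Phi$-types of $R_B$-related worlds.

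Let $Z_j$ be the set of pairs of $\Phi$-types of worlds that lie in correctly labelled finite models and are $j$-bisimilar when labels are ignored. The sets $Z_j$ decrease, so $Z_j=Z_{j+1}$ for some $j\le4^{|\Phi|}$.

Make $Z_j$ a model by requiring $\to_B$ in both coordinates. In the $\mathsf{S5}$ case these relations are reflexive. If $\varnothing\in\mathcal E$, then $\to_\varnothing$ is an equivalence relation, and we treat each of its classes separately.

Suppose a coordinate of a pair omits $\mathbf D_B\chi\in\Phi$. The pair is realized by $(j+1)$-bisimilar worlds. So a successor refuting $\chi$ has a $j$-bisimilar partner, which gives a witness in $Z_j$. By induction on formulas, each coordinate therefore describes truth under its own labelling.

Both labellings make $\sigma$ true everywhere, so they coincide. Hence the label of a world is a function of its $j$-bisimilarity class. ∎

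Substituting these definitions into $\sigma$ gives a formula that holds everywhere exactly when a correct labelling exists.

### 4.2 The induction on agents

**Proposition 4.5.** Let $t$ be a typing. On finite models, the following functions are definable with the modalities $\mathbf D_B$ ($B\in\mathcal E$), at a depth bounded in terms of $\mathcal G$, $\Sigma$ and $|T|$:

1. each $F_i(\lambda)$, where $\lambda$ is given by additional atoms;
2. the map $w\mapsto t(M^*(w))$, provided that $\varnothing\in\mathcal E$.

*Proof.* We use induction on $n\ge0$. For $n=0$, the value in (2) depends only on the letter of $w$ and the set of letters in $M$. Let $n>0$.

(1) Put $\mathcal E_i=\{B\setminus\{i\}:i\in B\in\mathcal G\}$. This family contains $\varnothing$ and involves fewer agents. An *enriched letter* is a letter together with a set of pairs $(B,\alpha)$, where $i\notin B\in\mathcal E$ and $\alpha\in T$.

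Let $Y$ be a tree over $\mathcal E_i$ with enriched letters. Form $\widehat Y$ by adding $i$ to each edge label and, for each pair $(B,\alpha)$ at a node, attaching a fixed tree of value $\alpha$ by a $B$-edge. Put $t_i(Y)=t(\widehat Y)$.

The map $t_i$ inherits (T2). On the nodes of $Y$, each relation $\sim_B$ of $\widehat Y$ is either a relation of $Y$ or the identity. Each set $e_B$ of $\widehat Y$ is determined there by the corresponding sets of $Y$ and its root. So Lemma 4.1(2) gives (T1), and $t_i$ is a typing.

Enrich the letter of each $u\in M$ by $\{(B,\lambda(v)):i\notin B,\ v\in R_B(u)\}$. An $i$-cluster $L$ is a model over $\mathcal E_i$, with $R_{B\cup\{i\}}$ as its relation for $B$. By induction, $u\mapsto t_i(L^*(u))$ is definable in $L$ at bounded depth. Replace $\mathbf D_B$ by $\mathbf D_{B\cup\{i\}}$, and replace enriched letters by their depth-one definitions. This defines the same map in $M$.

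Finally, by (T2), $F_i(\lambda)(w)$ is determined by the enriched letter of $w$ and the set
$$\{(B,t_i(L^*(u))):B\in\mathcal E_i,\ u\in R_{B\cup\{i\}}(w)\},\qquad L=R_i(w).$$

(2) Write $\alpha\le\beta$ if some tree of value $\beta$ has a subtree of value $\alpha$. By (T2), this is a preorder. Fix one of its equivalence classes $\Gamma$, and take $k$ from (T1).

Let $\operatorname{far}(X)$ be the set of strong $k$-views of the nodes at distance greater than $k$ from the root of $X$. This set can only grow when $X$ is embedded as a subtree. Together with the ball of radius $2k$ around the root, it determines $t(X)$.

Among the trees with value in $\Gamma$, choose $W$ with $\operatorname{far}(W)$ maximal. Then
$$t(X)\in\Gamma\text{ and }W\text{ is a subtree of }X\quad\Longrightarrow\quad\operatorname{far}(X)=\operatorname{far}(W).\tag{$*$}$$
Choose each $W_\gamma$, for $\gamma\in\Gamma$, to contain $W$. Since $\varnothing$-edges are always present, every $U_j(w)$ then contains $W$.

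*There is at most one $\Gamma$-solution.* For large $j$, the trees $U_j(w)$ built from two $\Gamma$-solutions have the same $2k$-ball around the root, by Lemma 4.3. By $(*)$ they have the same value.

*If $\lambda$ is a $\Gamma$-solution, then $t(M^*(w))\le\lambda(w)$.* Let $X(Y)$ be $U_1(w)$ with $Y$ added below the root by a $\varnothing$-edge. The root already has a $\varnothing$-child of value $\lambda(w)$. So $X(U_j(w))$ has value $\lambda(w)$, and $(*)$ applies to it.

By Lemma 4.3, each member of $\operatorname{far}(X(M^*(w)))$ lies in $\operatorname{far}(X(U_j(w)))$ for large $j$. As $X(M^*(w))$ contains $W$, its far set is exactly $\operatorname{far}(W)$. Its ball around the root is that of $U_1(w)$. Its value is therefore $\lambda(w)$, which proves the claim.

All the trees $M^*(w)$ are subtrees of one another, so their values lie in one class. By the two claims, this is the least class $\Gamma$ for which $M$ has a $\Gamma$-solution, and that solution is $w\mapsto t(M^*(w))$. By (1) and Lemma 4.4, both the existence of a $\Gamma$-solution and its values are definable at bounded depth. A Boolean combination over the classes gives (2). ∎

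### 4.3 Local specifications

**Definition 4.6.** A *local specification* consists of a set $\Pi$ of $k$-views and an *output* function on $k$-views. A model is *legal* if its $k$-profile is contained in $\Pi$. The *value* $\operatorname{val}(M,w)$ is the output of the view of $w$ if $M$ is legal, and a special symbol otherwise. The specification *has rank $r$* if $\operatorname{val}$ has rank $r$ on finite models.

**Proposition 4.7.** For local specifications of rank $r$, there is a bounded $m$ such that:

1. a finite model is legal if the $m$-view of each of its inner worlds occurs in some finite legal model;
2. worlds of finite legal models that have the same $m$-view have the same output.

*Proof.* Take $\mathcal E=\mathcal G$. For a tree $X$, let $X_B$ be $X$ with its root added to $e_{B'}$ for all $B'\subseteq B$. Let $t(X)$ record

- the value $\operatorname{val}$ at the root of $X$, and
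- for every finite model $E$ and every way of gluing $X_B$ at its root to $E$ along $B$, the value $\operatorname{val}$ at each world of $E$.

The function $\operatorname{val}$ respects $\equiv_{k+1}$, so Lemma 4.1(2) gives (T1). Each $X_B$ is $\equiv_{k+1}$-equivalent to a finite model, whose behaviour under gluing is determined by its $r$-theory. Hence $t$ has boundedly many values.

For (T2), consider a possibly infinite base model with two families of glued trees, where corresponding trees have equal $t$-values. Label each world of the base by the triples consisting of a gluing group and the $\equiv_{k+1}$-classes of two corresponding trees glued there. By Lemma 4.1, we may replace the labelled base by a finite one, and each triple by two finite models, without changing either value of $\operatorname{val}$. The glued models can then be exchanged one at a time, and each exchange preserves $\operatorname{val}$ by the definition of $t$. Including the outer model $E$ in the base proves (T2).

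Let $\Gamma$ be the set of $t$-values of legal trees. Two legal trees with the same $2k$-ball around the root have the same $t$-value. Indeed, gluing leaves the views of nodes at distance greater than $k$ unchanged, so these remain legal. All other views depend only on $E$ and that ball. By Lemma 4.3, $\Gamma$-solutions are therefore unique.

If $M$ is legal, then $w\mapsto t(M^*(w))$ is a $\Gamma$-solution, and it determines the outputs. Conversely, if $M$ has a $\Gamma$-solution, then every $U_j(w)$ is legal. By Lemma 4.3, all successors of $w$ then have views in $\Pi$, so $M$ is legal.

By Proposition 4.5(1) and Lemma 4.4, the solution is determined by views of bounded depth, which gives (2). Also, legality is equivalent to the truth everywhere of a $\mathbf C$-free formula of bounded depth. Deleting sources affects neither legality nor the remaining views, so (1) follows. ∎

## 5 Uniform Interpolants in $\mathsf{S5}_n\mathbf{DC}$

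### 5.1 Extensions

To apply Proposition 4.7, we need to bound the rank of a specification whose depth is unknown. We do so by surrounding a model with copies of itself.

**Definition 5.1.** Let $N$ be a finite model. A *piece* is any finite pointed model, possibly with some worlds marked. A piece glued along $\{i\}$ is *silent* if the glued class contains none of its $e_i$-worlds.

A *$0$-branch* at a cluster $c$ of $N$ is a piece. A *$(j+1)$-branch* at $c$ is a copy of $N$, pointed in $c$, in which each other cluster has a $j$-branch at that cluster, and optionally a silent piece, glued to it. A *$j$-extension* of $N$ is obtained from $N$ by making such attachments at every cluster.

**Lemma 5.2.**
1. The worlds of $N$ keep their $k$-views in every $k$-extension. This remains true if clusters containing worlds of pieces are merged with other clusters.
2. Let $\mathcal T$ be a set of $r$-theories. The following property of $(N,w)$ has bounded rank: for every $j$, some $j$-extension of $N$, pointed at $w$, has its $r$-theory in $\mathcal T$.

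*Proof.* (1) The copies of $N$ form a tree with levels $0,\dots,k$. For a world at a level $l<k$, the successors are copies of the successors of its original, and they lie at levels at most $l+1$. Silent pieces contribute no successors. By induction on $h$, a world at level $l$ keeps its $h$-view whenever $l+h\le k$.

(2) Let $T_j(c)$ be the set of $r$-theories of $j$-branches at $c$. These sets decrease with $j$. By Fact 2.5, $T_{j+1}$ is obtained from $T_j$ by a monotone operator that is MSO-definable on $N$ at bounded rank. The operator chooses theories for the attachments at each cluster and composes them.

As $N$ is finite, the sequence reaches the greatest fixed point below $T_0$, which is MSO-definable at bounded rank. The property says that some choice of attachments from this fixed point composes to a member of $\mathcal T$. The bound on the rank does not depend on which theories have finite models. ∎

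A *step into* an $i$-cluster $c$ is an $i$-step from a world $y$ with $R_i(y)=c$.

**Lemma 5.3.** Let $k\ge2$, and let $n\geq2$ in the $\mathsf{S5}$ case. Suppose that every $k$-view of an inner world of $N$ occurs in a member of a family $\mathcal W$ of finite models. For every $j$, there is a $j$-extension $H$ of $N$, whose pieces are members of $\mathcal W$ possibly with twins added, such that:

1. every world has the $k$-view of the world of which it is a copy or twin;
2. every cluster reaches a cluster of a piece or a final cluster;
3. for every cluster $c$, some piece $W$ has a cluster $c'$ with the following property. If a path in $W$ starts at $x$ and ends with a step into $c'$, then some path in $H$ starts at $x$ or its twin, has the same first agent, and ends with a step into $c$.

*Proof.* Each $i$-cluster $c$ of $N$ matches a cluster $c'$ of some $W\in\mathcal W$. Use $W$, pointed in $c'$, as the $0$-branch at $c$.

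Suppose that $c$ meets no other cluster of $N$, which cannot happen in the $\mathsf{S5}$ case. Then its members have no $R_B$-successors for $B\supsetneq\{i\}$, and the same holds for $c'$. Hence $\{i\}$ separates at every $y\in W$ with $R_i(y)=c'$. Add $\{i\}$-twins of all these worlds to a copy of $W$, put the twins in one $\sim_i$-class, and use the result as the silent piece at $c$.

All merged clusters match, and each twin receives a cluster matching that of its original. This gives (1).

For (2), descend through the branches. If the current cluster is not final in $N$, then in the copy attached to it, it leads to another cluster, which carries the next branch.

For (3), clusters of pieces are immediate. If $c$ meets another cluster of $N$, the two lead to each other in every copy. Descending along them alternately connects $c$, in both directions, to a cluster of a piece.

Otherwise use the silent piece at $c$. Stop the given path at its first step into $c'$, taken from $y$, say. If this is the first step of the path, start at the twin of $y$. If not, the preceding step has an agent other than $i$, so it can go to the twin of $y$ instead. The twin steps into $c$. ∎

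### 5.2 Strongly connected models

**Theorem 5.4.** Let $\theta$ be an $\mathcal L$-definable function of rank $r$ on finite pointed models. There is a bounded $m$ such that, on strongly connected models, $\theta(M,w)$ depends only on the $m$-view of $w$ and the $m$-profile of $M$.

*Proof.* Strongly connected models with at most one cluster are recognized by their $2$-profiles, and in them the $1$-view determines the bisimulation class. So we consider only models with at least two clusters.

Let $k\ge2$ be at least the depth of the definition of $\theta$. Call the $k$-profiles of such models simply *profiles*. At a world that has a successor, $\mathbf C$ ranges over all inner worlds. Hence $\theta(M,w)=\theta_Y(v)$ for a partial function $\theta_Y$, where $Y$ is the profile of $M$ and $v$ is the $k$-view of $w$. The union of two intersecting profiles is a profile, by gluing along matching clusters.

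**A closure operator.** Call a profile $Z\supseteq Y_0$ *idle over* the profile $Y_0$ if $\theta_{Y\cup Z}$ extends $\theta_Y$ for every profile $Y\supseteq Y_0$. The union of two idle profiles is idle, as one sees by adding them in turn. So there is a largest one, $\operatorname{cl}(Y_0)$. Adding first $\operatorname{cl}(Y_0)$ and then $\operatorname{cl}(Y_1)$ likewise shows
$$Y_1\subseteq\operatorname{cl}(Y_0)\quad\Longrightarrow\quad\operatorname{cl}(Y_1)\subseteq\operatorname{cl}(Y_0).\tag{$**$}$$

Put $\Pi=\operatorname{cl}(Y_0)$. We show that the local specification $(\Pi,\theta_\Pi)$ has bounded rank, where $\theta_\Pi$ is extended arbitrarily to all views.

**A class of bounded rank.** Take a strongly connected $W$ with profile $\Pi$ and distinct clusters $d,d'$, and form a chain $W_0,\dots,W_{k+1}$. Let $i$ be the agent of $d$. For a finite model $H$ with marks, obtain $H^\sharp$ by adding this chain and merging the cluster $d$ of $W_0$ with all $i$-clusters of $H$ that contain a marked world. The worlds of $W_{k+1}$ keep their $k$-views, whatever $H$ is.

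Let $\mathcal H$ be the class of those $H$ for which $H^\sharp$ is strongly connected with profile $\Pi$. Suppose that $H\in\mathcal H$, and that $H'$ has the same theory at a sufficiently large bounded rank. Then $H'^\sharp$ is strongly connected, with some profile $Z\supseteq\Pi$.

Let $(G,x)$ be strongly connected with profile $Y\supseteq Y_0$, and let $v$ be the $k$-view of $x$. Glue $G$ to $W_{k+1}$ along matching clusters, in both $H^\sharp$ and $H'^\sharp$. The two results have the same $r$-theory by Fact 2.5. Hence
$$\theta_{Y\cup Z}(v)=\theta_{Y\cup\Pi}(v)=\theta_Y(v).$$
So $Z$ is idle over $Y_0$, and $Z=\Pi$. Thus membership in $\mathcal H$ has bounded rank.

**The rank of the specification.** We claim that a finite $N$ is legal with output $a$ at $w$ iff, for every $j$, some $j$-extension $H\in\mathcal H$ satisfies $\theta(H^\sharp,w)=a$.

The right-to-left direction is Lemma 5.2(1). For the other, apply Lemma 5.3 with $\mathcal W=\{W\}$, marking $d$ in every piece. The merges in $H^\sharp$ preserve views. There are no final clusters, since $W$ has none and finality is preserved by matching. By part (2), every cluster therefore reaches $d$.

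By part (3), $d$ reaches every cluster. Here, if the piece has $\{i'\}$-twins, choose $x$ in a cluster of an agent other than $i'$, so that its twin lies in that cluster too. Thus $H\in\mathcal H$, and the claim follows. Lemma 5.2(2) now bounds the rank.

**Conclusion.** Take $m\geq2$ from Proposition 4.7. It does not depend on $Y_0$. Let $M_0,M_1$ be strongly connected with the same $m$-profile, and let $Y_0,Y_1$ be their $k$-profiles.

Proposition 4.7(1) gives $Y_1\subseteq\operatorname{cl}(Y_0)$ and $Y_0\subseteq\operatorname{cl}(Y_1)$. By $(**)$, the two closures are the same set $\Pi$. On both models, $\theta$ is the output $\theta_\Pi$, which is determined by $m$-views by Proposition 4.7(2). ∎

*Proof of Theorem 3.5 for $\mathsf{S5}_n\mathbf{DC}$.* Apply Theorem 5.4 to the truth value of $\Theta$. The submodel generated by a world is strongly connected, and its $m$-profile is described, using $\mathbf C$, at depth $m+1$. ∎

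## 6 Uniform Interpolants in $\mathsf{K45}_n\mathbf{DC}$ and $\mathsf{KD45}_n\mathbf{DC}$

Reachability is now directed, and formulas cannot see where one strongly connected component ends. We summarize a model from the bottom up, in boundedly many rounds. Throughout, $\Theta$ is equivalent to $\psi\in\mathcal L$ on all finite models, and all models are finite. Let $\Phi$ consist of the subformulas of $\psi$, together with $\mathbf K_i\chi$ and $\mathbf K_i\mathbf C\chi$ for each subformula $\mathbf C\chi$ and each agent $i$.

### 6.1 Forests and stages

**Definition 6.1.** For $J\subseteq\mathcal A$, a *$J$-forest* is a model with a source $x$, its *root*, such that $R_i(x)=\varnothing$ for $i\notin J$ and every other world is reachable from $x$. The forest $M[w,J]$ is generated by a new root that has the letter of $w$ and has $R_B(x)=R_B(w)$ for $B\subseteq J$.

A *$J$-socket* in a host model is a world $y$ with $R_i(y)=\varnothing$ for all $i\in J$. To *plug in* a $J$-forest is to add its non-root worlds and give $y$ the $R_B$-successors of its root, for $B\subseteq J$.

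Two $J$-forests have the same *type*, written $\operatorname{tp}$, if they give the same truth value to $\Theta$ at each host world, for every host and $J$-socket. The type also records $J$.

We use the following properties.

- There are boundedly many types, and $\operatorname{tp}(M[w,J])$ has bounded rank, by Fact 2.5.
- The function $\operatorname{tp}(M[w,J])$ is $\mathcal L$-definable. Indeed, truth of $\Phi$-formulas in the host depends only on which formulas $\mathbf D_B\chi\in\Phi$ with $B\subseteq J$ hold at $w$.
- Replacing a plugged forest by one of the same type preserves the type of a surrounding forest, because hosts compose. When the socket is the root of a $J'$-forest, we require $J\subseteq J'$. In particular, the types of forests for disjoint sets of agents determine the type of their union at a common root.

Write $\alpha\le\beta$ if a forest of type $\beta$ arises by plugging one of type $\alpha$ into a host forest. By replacement, this is a preorder.

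**Lemma 6.2.** Let $u$ lie in an $i$-cluster of a forest $F$, and let $J\not\ni i$ separate at $u$. Then $\operatorname{tp}(F[u,J])\le\operatorname{tp}(F)$.

*Proof.* Add a $J$-twin of $u$. It lies in the same $i$-cluster and is a $J$-socket. Plugging $F[u,J]$ into it gives a forest bisimilar to $F$. ∎

**Definition 6.3.** A *stage* declares some clusters of each model *low*, so that every cluster reached from a low one is low. Put $I(w)=\{i:R_i(w)\text{ is a low cluster}\}$. We require the *summary*
$$s(w)=\operatorname{tp}(M[w,I(w)])$$
to be definable. The depth of its definition is the *depth* of the stage. The stage *covers* a type if all clusters of all forests of that type are low.

The set $I(w)$ separates at $w$, since clusters that meet lead to each other. The *reduct* $M^-$ has the worlds of $M$, with $s(w)$ added to the letter of $w$ and with $R_B(w)$ emptied whenever $B$ meets $I(w)$.

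Formulas about $M^-$ translate into formulas about $M$ with a computable increase in depth. For $\mathbf C$, one quantifies over the members of reachable clusters that are not low. This is correct because no path to such a cluster passes through a low one.

Choose a representative forest for each type. For any model $N$ over the enlarged alphabet, obtain $\widehat N$ by plugging the representative of $s(y)$ into each world $y$ that is a socket for it. Put
$$\theta_J(N,w)=\operatorname{tp}(\widehat N[w,J]),\qquad\theta=(\theta_J)_{J\subseteq\mathcal A}.$$
The function $\theta$ is $\mathcal L$-definable, since truth inside each representative is fixed. It has bounded rank by Fact 2.5(2). By replacement,
$$\theta_J(M^-,w)=\operatorname{tp}(M[w,J])\quad\text{if }J\supseteq I(w)\text{ or }J\cap I(w)=\varnothing.$$

### 6.2 One round

**Proposition 6.4.** Suppose a stage covers a downward closed set $\Lambda$ of types. Let $\Gamma$ be a minimal equivalence class of $\le$ outside $\Lambda$. Then some stage covers $\Lambda\cup\Gamma$, with a depth bound computable from $\mathcal G$, $\Theta$ and the depth of the given stage.

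*Proof.* We enlarge the set of low clusters twice.

**Step 1: components with symmetric reachability.** A *break* in an $i$-cluster of the reduct is a pair $(u,J)$ such that $u$ lies in the cluster, $J\not\ni i$ separates at $u$, and $R_j(u)\ne\varnothing$ for some $j\in J$. Declare low every cluster of the reduct that reaches no cluster with a break. This condition has bounded depth.

For a world $u$, join agents $a,b$ when $R_{\{a,b\}}(u)\neq\varnothing$. Unions of components of this graph separate at $u$, and adjacent agents have clusters that meet. Consequently, if a cluster $c$ without a break leads to $c'$, then $c'$ reaches $c$.

Split the newly low agents at $w$ into components $J$ of its graph. Each $M^-[w,J]$ is strongly connected. By Theorem 5.4, its $\theta_J$-value is determined by a view and a profile of bounded depth, and both can be described at $w$. These values and the old summary determine the new summary. So we have a stage of bounded depth. From now on, $I$, $s$, $M^-$ and $\theta$ refer to it.

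**Step 2: a local specification.** For a forest $F$, let $\rho(F)$ be the set of formulas in $\Phi$ that fail at some non-root world. Among the forests with type in $\Gamma$, choose $W$ with $\rho_0=\rho(W)$ maximal. Choose the representatives of the types in $\Gamma$ to have $W$ plugged into them.

For models over the enlarged alphabet, an *anchor* is an inner world whose summary is in $\Gamma$ and which is a socket for that summary. A model is *anchored* if every cluster reaches one containing an anchor.

Let $\mathcal H$ be the class of anchored models in which every cluster is reached from some $R_i(w)$ with $i\in J$ and $\theta_J(w)\in\Gamma$. Membership in $\mathcal H$ has bounded rank. Let $k$ exceed all depths in $\Phi$ by at least two, and let $\Pi$ be the union of the $k$-profiles of the members of $\mathcal H$. Legality refers to $\Pi$.

*Claim A. On legal anchored models, $\theta$ is a function of the $k$-view.*

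If $H\in\mathcal H$, every inner world of $H$ lies in a forest $\widehat H[w,J]$ that has type in $\Gamma$ and contains $W$. By maximality, this forest has $\rho=\rho_0$. So any $\chi\in\Phi$ that fails at an inner world of $H$, or in the representative plugged into one, belongs to $\rho_0$.

We show by induction on $\chi\in\Phi$ that, for legal anchored $N$, the truth of $\chi$ in $\widehat N$ at an inner world of $N$ depends only on its $(l+1)$-view, where $l$ is the depth of $\chi$. Only $\mathbf C\chi$ needs an argument.

If $\chi\in\rho_0$, then $\mathbf C\chi$ fails, because an anchor is reachable. Conversely, suppose $\chi$ fails at an inner world or in the representative plugged into one. By legality and the induction hypothesis, the same happens in a member of $\mathcal H$, so $\chi\in\rho_0$. Thus $\mathbf C\chi$ holds at an inner world iff $\chi\notin\rho_0$.

Finally, $\theta$ is determined by the formulas $\mathbf D_B\chi\in\Phi$. This proves Claim A.

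Take the function in Claim A as the output, extended arbitrarily to other views.

*Claim B. This local specification has bounded rank.*

We show that $N$ is legal with output $a$ at $w$ iff, for every $j$, some $j$-extension $H\in\mathcal H$ has $\theta(H,w)=a$. The claim then follows from Lemma 5.2(2). The right-to-left direction is Lemma 5.2(1).

For legal $N$, take $H$ from Lemma 5.3 with $\mathcal W=\mathcal H$. It is legal by part (1). Each final cluster matches a final cluster in a member of $\mathcal H$, and hence contains an anchor. So $H$ is anchored by part (2). By Claim A, the worlds of pieces and their twins have their original $\theta$-values. Part (3) now gives $H\in\mathcal H$, and $\theta(H,w)$ is the output at $w$. This proves Claim B.

**Step 3: terminal components.** A *terminal component* is a strongly connected submodel generated by a cluster. Call it *good* if it contains an anchor, or a break $(u,J)$ with $\theta_{J\cup I(u)}(u)\in\Gamma$.

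*Claim C. Let $N$ be a generated part of a reduct, possibly with a new root, all of whose terminal components are good. Then $N$ extends to an anchored model $N^+$. The old worlds keep their $k$-views and $\theta$-values, and the new worlds are reachable from old clusters and have views in $\Pi$.*

Consider a terminal component $S$ without an anchor. It has a break $(u,J)$ as above, so it has at least two clusters. Extend $S$ to a chain of $k+2$ copies. In the last copy, add a $(J\cup I(u))$-twin of $u$, and give it the summary $\theta_{J\cup I(u)}(u)$. The twin is an anchor, and it is too far away to affect the old $k$-views.

If the actual forest of $u$ were plugged into the twin, the resulting model would be bisimilar to $\widehat N$. By replacement, the old $\theta$-values are therefore unchanged. The enlarged component is strongly connected and anchored, and $u$ witnesses that it belongs to $\mathcal H$. So its views lie in $\Pi$. Doing this for each such $S$ proves Claim C.

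**Step 4: the new stage.** Declare a cluster of the reduct low if the part it generates is legal and all terminal components of that part are good.

*This condition has bounded depth.* For legality, use Claim B and Proposition 4.7(1). By Theorem 5.4, goodness of a strongly connected model is determined by its $m$-profile, for some bounded $m$. Call an $m$-profile *bad* if it belongs to such a model that is not good.

A cluster reaches a terminal component that is not good iff it reaches a cluster $c$ for which all clusters reached from $c$ generate the same bad $m$-profile. The latter condition is expressible at bounded depth.

*The new summaries have bounded depth.* Let $J$ be the set of newly low agents at $w$, and put $N=M^-[w,J]$. Then $N^+$ is legal and anchored. By Claims A and C, the value $\theta_J$ at the root is given by the output function. By Proposition 4.7(2), it is determined by a view of bounded depth. Together with $s(w)$, it determines the new summary.

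*The new stage covers $\Gamma$.* Let $F$ be a forest with type in $\Gamma$, and let $N$ be the part of $F^-$ generated by its root. We check that each terminal component $S$ of $N$ is good.

Suppose that $S$ has a break $(u,J)$. By Lemma 6.2 and the minimality of $\Gamma$, the type of $F[u,J\cup I(u)]$ lies in $\Lambda\cup\Gamma$. This forest has a cluster that is not low, so its type lies in $\Gamma$.

Suppose that $S$ has no break. As $S$ was not made low in Step 1, some member $u$ of $S$ has a cluster $R_j(u)$ that was made low in that step. The original stage covers $\Lambda$, so $s(u)\notin\Lambda$. Lemma 6.2 then gives $s(u)\in\Gamma$, and $u$ is an anchor.

Claim C therefore applies. The root witnesses that $N^+\in\mathcal H$, so $N$ is legal. All its clusters become low. ∎

### 6.3 The depth bound

*Proof of Theorem 3.5 for $\mathsf{K45}_n\mathbf{DC}$ and $\mathsf{KD45}_n\mathbf{DC}$.* For $\mathsf{K45}$, start with no low clusters and $\Lambda=\varnothing$. Boundedly many applications of Proposition 6.4 give a stage of bounded depth that covers all types. Every cluster is then low. So the truth of $\Theta$ at $w$ is determined by the letter and the summary of $w$, and is definable at bounded depth.

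For $\mathsf{KD45}$, put $\eta=\bigwedge_i\neg\mathbf K_i\bot$. The formula $\eta\wedge\mathbf C\eta$ says that the generated submodel is serial. If $\Theta$ is definable on finite $\mathsf{KD45}$-models, then $\Theta\wedge\eta\wedge\mathbf C\eta$ is definable on all finite models. Apply the $\mathsf{K45}$ case to this formula. ∎

## 7 Conclusion

In the three introspective logics with distributed and common knowledge, one can decide whether a given set of atoms can be forgotten in a given formula, and compute the result when it can. The same procedure decides which fixed-point properties these logics express.

Two questions remain open. The first is complexity. Our bound iterates exponential constructions over both the agents and the rounds of Section 6, and we have not determined the optimal depth or running time. The second concerns common knowledge of proper subgroups. Our proofs use a single reachability relation, and they do not cover languages with several common knowledge operators.

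## Appendix A. Deferred proofs

**Proof of Lemma 2.4.** (1) In a tree, $\sim_B$ and $e_B$ are the intersections of the $\sim_i$ and of the $e_i$ for $i\in B$. So $R_B=\bigcap_{i\in B}R_i$.

Suppose $y\in R_B(x)$ in $M^*(w)$. An edge whose label contains $B$ joins paths whose last worlds have the same $R_B$-successors. Moreover, the last world of $y$ is $R_B$-reflexive. Hence it is an $R_B$-successor of the last world of $x$. Conversely, every successor in $M$ is represented by a child.

(2) Close the formula under subformulas, and add $\mathbf K_i\chi$ and $\mathbf K_i\mathbf C\chi$ for each $\mathbf C\chi$. Identify worlds that agree on these formulas and on all $e_B$. Let $\sim_B$ on the quotient be the equivalence relation generated by its image.

A true formula $\mathbf D_B\chi$ of the closure holds throughout the resulting class, so $\chi$ holds at its $e_B$-worlds. True formulas $\mathbf C\chi$ propagate through the added formulas. Witnesses and paths map to the quotient. Truth is therefore preserved, by induction. Seriality and reflexivity are preserved as well. ∎

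**Proof of Proposition 3.2.** Close $\phi$ as in the previous proof, obtaining a set $\Psi$. A *$\Psi$-type* is a Boolean-consistent truth assignment $h\subseteq\Psi$ in which $\mathbf C\chi$ implies all $\mathbf K_i\chi$ and $\mathbf K_i\mathbf C\chi$. Define $\to_B$ as in Lemma 4.4. For $\mathsf{S5}$, also require $h\to_Bh$ for all $B$.

Relate pairs $(w,h)$ and $(u,g)$ by $B$ when $u\in R_B(w)$ and $h\to_Bg$. A *lifting* of $M$ is a set $Z$ of pairs such that, for each $(w,h)\in Z$:

1. $w$ and $h$ agree on $Q$;
2. each $u\in R_B(w)$ occurs in a $B$-successor $(u,g)\in Z$;
3. if $\mathbf D_B\chi\in\Psi\setminus h$, some $B$-successor in $Z$ omits $\chi$;
4. if $\mathbf C\chi\in\Psi\setminus h$, some nonempty path in $Z$ leads to a pair omitting $\chi$.

Read the atoms of $P$ from the second coordinate and the others from the first. A nonempty lifting is then an $\mathsf L$-model, and its projection to $M$ is a bisimulation ignoring $P$. By induction, a formula of $\Psi$ holds at $(w,h)$ iff it lies in $h$.

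Conversely, a bisimulation over $Q$ between $M$ and an $\mathsf L$-model gives a lifting, by replacing the worlds of the latter by their $\Psi$-types.

The union of all liftings is a simultaneous greatest fixed point, with one variable per type and nested least fixed points for (4). Let $\Theta_\phi$ be the disjunction of its components with $\phi\in h$. This proves the statement about forgetting.

Suppose that $\psi$ agrees with $\Theta_\phi$ on finite models. Then $\phi\models_{\mathsf L}\psi$, by the finite model property. Every finite model of $\psi$ is bisimilar, ignoring $P$, to a model of $\phi$, so it satisfies all $P$-free consequences of $\phi$. By the finite model property again, $\psi$ is a uniform interpolant.

Suppose instead that $\psi$ is a uniform interpolant. Then $\Theta_\phi$ implies $\psi$, by bisimulation invariance. Let $(M,w)$ be a finite model of $\psi$. For each $u\in M$, choose a formula $\delta_u$ over $Q$ that defines the $Q$-bisimilarity class of $u$ within $M$ and fixes the atoms of $Q$. Put
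$$\beta=\bigwedge_u\Big(\delta_u\to\bigwedge_B\Big(\mathbf D_B\bigvee_{v\in R_B(u)}\delta_v\ \wedge\bigwedge_{v\in R_B(u)}\neg\mathbf D_B\neg\delta_v\Big)\Big).$$
The standard characteristic formula $\delta=\delta_w\wedge\beta\wedge\mathbf C\beta$ holds at $w$. Each of its models is $Q$-bisimilar to $(M,w)$: relate $u$ to the worlds of the generated submodel that satisfy $\delta_u$.

Since $\psi$ does not entail $\neg\delta$, neither does $\phi$. So $(M,w)$ is $Q$-bisimilar to a model of $\phi$, and it satisfies $\Theta_\phi$. ∎

**The translation used in Theorem 3.6.** Represent worlds by the tuples $(x_0,(x_B)_{B\in\mathcal G})$ of one guard relation, and atoms by predicates of the same arity. Two tuples are $\sim_B$-related if they agree on all $x_{B'}$ with $B'\subseteq B$. For $\mathsf{K45}$, let $e_B$ be the intersection of further predicates $E_{B'}$ over $B'\subseteq B$. For $\mathsf{S5}$, let it contain all tuples.

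Every structure with a nonempty guard relation describes a model, and every model is so described. Finiteness is preserved in both directions. The operator $\mathbf D_B$ becomes guarded quantification over the remaining coordinates. Fixed points, including $\mathbf C$, become parameter-free fixed points on guarded tuples. For $\mathsf{KD45}$, conjoin the seriality formula of Section 6.3. ∎

**Proof of Lemma 4.1.** (1) Identify worlds that are equivalent in the $k$-round game, and take the equivalence relations generated by the images of the $\sim_B$. The filtration argument for Lemma 2.4(2) applies to the modalities of these relations. The distinguished point remains unique.

(2) With $j$ rounds left, Duplicator maintains one of two situations:

- the current worlds lie in the two bases and are equivalent for $j$ rounds there;
- they lie in $\equiv_k$-equivalent models, glued along the same $B$ at base worlds that are equivalent for $j$ rounds, and they are equivalent for $j$ rounds in these glued models.

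A move within a base or within a glued model is answered there.

A $B'$-move can leave a glued model only if $B'\subseteq B$ and the current world is $\sim_{B'}$-related to its point. As $j\ge1$, the same then holds on the other side. Duplicator answers the induced $B'$-move in the base.

If a move ends in a different glued model, the labels provide an equivalent model glued at her answer in the base. There she answers the $B'$-move from its point. ∎
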